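# Higher-Order Asymptotics for Data Augmented Regression with Non-Differentiable Losses

Claude

*Autonomous unpublished manuscript*

**Abstract:** Data Augmented Regression (DAR) replaces a penalty on predictions by $N$ simulated observations. Hooker and Rosset showed that the resulting Monte Carlo error is asymptotically normal when the loss has three derivatives. We replace this limit by an Edgeworth expansion of any order, valid in total variation, for locally convex criteria that need not be differentiable. Smoothness is required only of averages over the simulated data, and the score may have lattice coordinates. The proof rests on an exact identity that expresses the fit to $N$ points through tilted fits to at most $d$ points, where $d$ is the number of parameters. We give the first correction in closed form and verify our conditions for Huber, $L_p$, expectile and quantile regression under the default DAR prior. The results also apply to ordinary convex M-estimators.

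## 1. Introduction

Let $l_0(\theta)$ measure the fit of a parameter $\theta\in\mathbb R^d$ to a fixed learning sample, and let $l(\theta|z)$ be the loss at a single point $z=(\mathbf x,y)$. Hooker and Rosset (2012) regularize the fit by choosing a feature distribution $\mu(\mathbf x)$ and a response model $p(y|\mathbf x)$, and minimizing

$$l_0(\theta)+\lambda\int l(\theta|\mathbf x,y)\,p(y|\mathbf x)\,dy\,d\mu(\mathbf x),\qquad \lambda>0 .$$

Call the minimizer $\theta_0$. DAR draws $z_1,\dots,z_N$ independently from this prior and computes the minimizer $\theta_N$ of

$$l_0(\theta)+\frac{\lambda}{N}\sum_{i=1}^N l(\theta|z_i).$$

Their Theorem 4.1 assumes that $l_0$ and $l$ have three continuous derivatives, together with integrability and uniqueness conditions. It concludes that

$$\sqrt N(\theta_N-\theta_0)\to N(0,V),\qquad V=H^{-1}\Sigma H^{-1}, \tag{1}$$

where $\Sigma$ is the variance of the score and $H$ is the Hessian of the exact criterion. We have two reasons for going further:

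1. Many losses in common use lack three derivatives. The quantile loss lacks even one.
2. A weak limit does not quantify the error of the normal approximation, or the bias that simulation introduces.

For smooth losses the second point is handled by writing $\theta_N$ approximately as a smooth function of sample means. This fails for losses with kinks. Already for a sample quantile, the remainder after linearizing $\sqrt N(\theta_N-\theta_0)$ has order $N^{-1/4}$ (Kiefer, 1967). We therefore work directly with the distribution of $\theta_N$.

The paper makes three contributions:

- An exact reduction of the fit to $N$ points to fits to at most $d$ points, for general convex criteria (Section 2).
- An expansion of the law of $\theta_N$ to any order, uniformly over all Borel sets, with an explicit first term (Section 3.1).
- A verification for robust and quantile regression. For regression quantiles with an intercept and continuous features, the lattice structure of the score has no effect before order $N^{-d/2}$ (Section 3.2).

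Taking $l_0=0$ gives an ordinary M-estimator, so the relevant literature is large. Asymptotic normality without differentiability goes back to Huber (1967); see Niemiro (1992) for convex losses. Berry–Esseen bounds are given by Bentkus et al. (1997) in one dimension and by Shao and Zhang (2022) for Lipschitz scores; see also Cai et al. (2026). Such bounds stop at order $N^{-1/2}$. Bhattacharya and Ghosh (1978) give expansions of any order, but each further term requires another derivative of the loss.

The closest results without smoothness concern quantiles. Reiss (1976) expands the law of a sample quantile. Koenker and Bassett (1978) give the exact density of a regression quantile, which Portnoy (2012) approximates with relative error $N^{-1/2}(\log N)^{3/2}$. De Angelis et al. (1993) obtain Edgeworth expansions in $L_1$ regression, treating the intercept separately, and Franguridi et al. (2021) study the bias of order $1/N$.

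Our identity extends the idea of Koenker and Bassett to general convex losses. It combines that idea with the change of variables used for differentiable scores by Skovgaard (1990) and Almudevar et al. (2000). We know of no earlier expansion of arbitrary order for a general class of multivariate M-estimators with non-differentiable loss.

## 2. Tilted Fits

This section sets up our main tool. Section 2.1 defines fits with a linear tilt, and Section 2.2 proves the reduction to $d$ points. Section 2.3 lists the conditions on the prior that we need for an expansion.

### 2.1. Convex Criteria

Fix an open ball $\Theta$ centered at $\theta_0$, and write

$$m(\theta,z)=l_0(\theta)+\lambda l(\theta|z),\qquad F_n(\theta)=\sum_{i=1}^n m(\theta,z_i).$$

The DAR criterion is $F_N/N$. We take $m$ to be jointly measurable and assume throughout:

**(C1)** The function $m(\cdot,z)$ is convex and $M(z)$-Lipschitz on $\bar\Theta$, with $EM^{d+1}<\infty$. For each fixed $\theta\in\Theta$, it is differentiable at $\theta$ with probability one.

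Thus every realization of the loss may have kinks, provided their location is random. Let $\psi(\theta,z)$ be the subgradient of least norm, and put $\psi_i(\theta)=\psi(\theta,z_i)$ and $S_n(\theta)=\sum_{i\le n}\psi_i(\theta)$.

For $w\in\mathbb R^d$, the *tilted fit* $T_n(w)$ minimizes $F_n(\theta)-w^T\theta$ over $\bar\Theta$. Ties are broken by maximizing $v^T\theta$, where $v$ is uniform on the unit ball and independent of the data. This leaves a single point almost surely. We set $\theta_N=T_N(0)$. Tilted fits have three elementary properties.

- **(T1)** Given the data, there is no tie for Lebesgue almost every $w$. Indeed, the minimizers form the subdifferential at $w$ of the finite convex function $\max_{\bar\Theta}\{w^T\theta-F_n(\theta)\}$.
- **(T2)** For fixed $w$, almost surely $T_n(w+\epsilon v)\to T_n(w)$ as $\epsilon\downarrow0$. Comparing the two criteria gives $v^TT_n(w+\epsilon v)\ge v^TT_n(w)$, and every limit point is a minimizer for the tilt $w$.
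- **(T3)** If $T_n(w)\in\Theta$, then $w$ is a subgradient of $F_n$ there, so $|w|\le\sum_{i\le n}M(z_i)$.

We also use the following standard fact (Rockafellar, 1970, Theorems 10.8 and 24.5).

- **(R)** If finite convex functions on an open convex set converge on a dense subset to a finite convex $f$, they converge locally uniformly. If $f$ is differentiable at $\theta$, their subgradients at points tending to $\theta$ converge to $\nabla f(\theta)$.

### 2.2. Reduction to $d$ Added Points

For $1\le q\le n$, define a measure $\nu_{q,n}$ on $\Theta\times\mathbb R^d$ by

$$\nu_{q,n}(g)=E\int_{\mathbb R^d} g\Big(T_q(w),\ w+\sum_{i=q+1}^n\psi_i(T_q(w))\Big)\,dw, \tag{2}$$

where the integrand is zero if $T_q(w)\notin\Theta$. This measure is finite by (T3). Using the Lagrange polynomials for the nodes $0,\dots,d$, put

$$c_q(N)=\prod_{0\le j\le d,\ j\ne q}\frac{N-j}{q-j},\qquad \Lambda_N=\sum_{q=1}^d c_q(N)\,\nu_{q,d}.$$

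**Proposition 2.1.** *Assume (C1) and let $N\ge d$. Then $\Lambda_N$ is a nonnegative measure, and for every bounded Borel $g$,*

$$E\int g(T_N(w),w)\,dw=\int E\,g\big(\theta,\ w+S_{N-d}(\theta)\big)\,\Lambda_N(d\theta,dw). \tag{3}$$

*Proof.* By independence, (3) is the statement $\nu_{N,N}=\sum_{q=1}^d c_q(N)\nu_{q,N}$.

Suppose first that $m$ is twice continuously differentiable, and let $A_i=\nabla\psi_i(\theta)$. By (T1) and the change of variables $w=S_q(\theta)$,

$$\nu_{q,n}(g)=\int_\Theta E\big[g(\theta,S_n(\theta))\det(A_1+\dots+A_q)\big]\,d\theta. \tag{4}$$

Each $A_i$ is a sum of positive semidefinite matrices of rank one. By the Cauchy–Binet formula, $\det(\sum_i t_iA_i)$ is therefore a homogeneous polynomial of degree $d$ in the $t_i$ with nonnegative coefficients. Let $D_I\ge0$ be the sum of the coefficients of those monomials whose variables are exactly $\{t_i:i\in I\}$. Then $\det(A_1+\dots+A_q)=\sum_{I\subset\{1,\dots,q\}}D_I$, and $D_I=0$ unless $1\le|I|\le d$. For $n\ge d$, exchangeability gives

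$$\nu_{q,n}=\sum_{j=1}^d\binom qj\Delta_{j,n},\qquad \Delta_{j,n}(g)=\int_\Theta E\big[g(\theta,S_n(\theta))\,D_{\{1,\dots,j\}}\big]\,d\theta .$$

This is a polynomial of degree at most $d$ in $q$ that vanishes at $q=0$. Lagrange interpolation yields

$$\sum_{q=1}^d c_q(N)\,\nu_{q,n}=\sum_{j=1}^d\binom Nj\Delta_{j,n}. \tag{5}$$

The case $n=d$ shows that $\Lambda_N\ge0$, and the case $n=N$ is (3).

In general, take smooth convex $m^\epsilon(\cdot,z)$ that are $M(z)$-Lipschitz and converge uniformly to $m(\cdot,z)$ on $\bar\Theta$. For instance, mollify a convex Lipschitz extension of $m(\cdot,z)$. Let $g$ be continuous and vanish for $\theta$ outside a compact subset of $\Theta$. We claim that

$$\nu^\epsilon_{q,n}(g)\to\nu_{q,n}(g)\quad\text{if } |g|\le C(1+|w|)^j\text{ and } EM^{d+j}<\infty. \tag{6}$$

When there is no tie at $w$, we have $T^\epsilon_q(w)\to T_q(w)$. If the limit lies on the boundary, the integrand in (2) is eventually zero. Otherwise, each $m(\cdot,z_i)$ with $i>q$ is almost surely differentiable at $T_q(w)$, because that point is independent of $z_i$. The integrand then converges by (R). Dominated convergence, justified by (T3), proves (6). Both assertions now pass to the limit as statements about finite measures. $\square$

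For the quantile loss with $l_0=0$, only the term $q=d$ is nonzero. Its coefficient $c_d(N)=\binom Nd$ counts the exact fits in the formula of Koenker and Bassett. The remaining terms account for curvature.

### 2.3. Practicalities: Conditions on the Prior

Fix an integer $s\ge1$, the order of the expansion, and write $L(\theta)=E\psi(\theta,z)$. Powers of vectors use multi-index notation.

**(C2)** $EM^{s+3}<\infty$. The moments $E\psi(\theta,z)^\alpha$ with $|\alpha|\le s+2$ have $s+2$ bounded continuous derivatives on $\Theta$. Also $L(\theta_0)=0$, and $H=\nabla L(\theta_0)$ is nonsingular.

The next condition allows $r$ lattice directions in the score, where $0\le r\le d$. For an invertible matrix $B$, let $\mathbb G=B(\mathbb Z^r\times\mathbb R^{d-r})$. Integrals over cosets of $\mathbb G$ use Haar measure, normalized so that the mass of a large ball is asymptotic to its volume.

**(C3)** There are $\mathbb G$, $a\in\mathbb R^d$, $n_0\ge1$ and $c\in(0,1)$ such that the following holds for every $\theta\in\Theta$. Almost surely $\psi(\theta,z)\in a+\mathbb G$, and the law of $S_{n_0}(\theta)$ dominates $c$ times the uniform distribution on some translate of $B(\{0,1\}^r\times[0,1]^{d-r})$.

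**(C4)** For $1\le q\le d$, $|\alpha|\le s+2$ and $\omega\in\mathbb R^d/\mathbb G$, the absolutely convergent integral

$$A\mapsto\int_{\omega+\mathbb G}w^\alpha\,P(T_q(w)\in A)\,dw$$

defines a signed measure on $\Theta$ with a density $\gamma_{q,\alpha}(\theta;\omega)$. The derivatives of this density in $\theta$ of orders $0,\dots,s+1$ are continuous and bounded, with bounds uniform in $\omega$.

When $r=0$ there is only one coset, and (C3) asks that a sum of a few scores have a density component. If $m$ is also twice continuously differentiable, then (4) gives $\gamma_{q,\alpha}=E[S_q^\alpha\det\nabla S_q]$. So (C4) is a smoothness condition on moments, written in a form that remains meaningful at kinks.

## 3. Higher-Order Added Data Asymptotics

We first give the general expansion and then apply it to losses that depend on the residual.

### 3.1. Parametric Regression

Let $W(\theta)=E\psi(\theta,z)\psi(\theta,z)^T$ and $\Sigma=W(\theta_0)$. Let $\varphi_V$ be the density of the limit in (1). Define

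$$L_{ijk}=\partial_i\partial_jL_k,\qquad \kappa_{ijk}=E[\psi^{(i)}\psi^{(j)}\psi^{(k)}],\qquad \Gamma_{ijk}=\tfrac12\big(\partial_iW_{jk}+\partial_jW_{ik}-\partial_kW_{ij}\big),$$

where $\psi^{(i)}$ is the $i$th coordinate of $\psi$. These are evaluated at $\theta_0$ unless an argument is shown. We write $H^{ij}$, $\Sigma^{ij}$ for the entries of $H^{-1}$, $\Sigma^{-1}$, and sum over repeated indices.

**Theorem 3.1.** *Assume (C1)–(C4), and let $\omega_N=-Na$ modulo $\mathbb G$. There are polynomials $Q_j(t;\omega)$ in $t$, with degrees and coefficients bounded in $\omega$, and a constant $C$ such that for all $N\ge2$,*

$$\sup_{A\ \mathrm{Borel}}\left|P\big(\sqrt N(\theta_N-\theta_0)\in A\big)-\int_A\varphi_V(t)\Big\{1+\sum_{j=1}^s\frac{Q_j(t;\omega_N)}{N^{j/2}}\Big\}\,dt\right|\le\frac{C(\log N)^d}{N^{(s+1)/2}}. \tag{7}$$

*They satisfy $Q_j(-t;\omega)=(-1)^jQ_j(t;\omega)$ and $\int Q_j\varphi_V=0$.*

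*If the $\gamma_{q,\alpha}$ with $|\alpha|\le j$ do not depend on $\omega$, then neither does $Q_j$. If this holds for $j=1$, as it always does when $r=0$, then with $u=\Sigma^{-1}Ht$,*

$$\begin{aligned}Q_1(t)={}&L_{ijk}\big(H^{ij}t_k-\tfrac12t_it_ju_k\big)+\Gamma_{ijk}\big(t_iu_ju_k-t_i\Sigma^{jk}-H^{ij}u_k\big)\\&-\tfrac16\kappa_{ijk}\big(u_iu_ju_k-3u_i\Sigma^{jk}\big).\end{aligned} \tag{8}$$

Appendix A contains the proof.

Dropping the last term in (7) gives an expansion with $s-1$ corrections and error $O(N^{-s/2})$, with no logarithm. In particular, (1) holds in total variation. Since $Q_1$ is odd, for $s\ge2$ the uncorrected normal approximation has error $O(1/N)$ on every set with $A=-A$.

The theorem also controls moments, because $\theta_N$ is bounded. Suppose the conditions hold for every $s$. Integrating against (7) and using parity shows that each moment of $\theta_N-\theta_0$ has an expansion in integer powers of $1/N$, with bounded coefficients that depend on $N$ only through $\omega_N$. In particular,

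$$\operatorname{var}(\theta_N)=V/N+O(N^{-2}).$$

When (8) applies, we can compute $\int tQ_1\varphi_V$ from the Gaussian covariances $E\,tt^T=V$, $E\,tu^T=H^{-1}$ and $E\,uu^T=\Sigma^{-1}$. This gives

$$E\theta_N-\theta_0=\frac{H^{-1}b}{N}+O(N^{-2}),\qquad b_i=\Gamma_{ijk}H^{jk}-\tfrac12L_{ijk}V_{jk}. \tag{9}$$

The extrapolated estimate $2\theta_{2N}-\theta_N$ then has Monte Carlo bias $O(N^{-2})$.

The restriction to $\bar\Theta$ does not affect (7). By Lemma A.2, all minimizers over $\bar\Theta$ are interior outside an event of probability $O(N^{-(s+1)/2})$. They then solve the augmented normal equations in the subgradient sense. If the criterion is convex on $\mathbb R^d$, they are exactly its global minimizers.

### 3.2. Robust and Quantile Regression

Let $l(\theta|z)=\rho(y-\mathbf x^T\theta)$, where $\rho$ is convex, not affine, and of polynomial growth. Suppose that:

- $l_0$ is convex and infinitely differentiable near $\theta_0$;
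- $\mathbf x$ is bounded, and $p(y|\mathbf x)$ is bounded away from zero on bounded sets;
- $\sup_{\mathbf x,y}(1+|y|)^k|\partial_y^jp(y|\mathbf x)|<\infty$ for all $j,k\ge0$.

Call a random vector *spread* if its law dominates a positive multiple of Lebesgue measure on some ball. The default prior of Hooker and Rosset has features uniform on a box and a Gaussian response. It meets the last two requirements, and its features are spread.

**Theorem 3.2.** *For a small enough ball $\Theta$, conditions (C1)–(C4) hold for every $s$ in each of the following cases.*

*(a) The vector $\mathbf x$ is spread. No further condition is placed on $\rho$.*

*(b) $\mathbf x=(1,\mathbf x')$ with $\mathbf x'$ spread, and $\rho''$ is continuous and positive on some interval.*

*(c) $\mathbf x=(1,\mathbf x')$ with $\mathbf x'$ spread and $d\ge2$, $\rho(e)=e(\tau-1\{e<0\})$ with $0<\tau<1$, and $l_0$ is affine near $\theta_0$.*

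*In (a) and (b) we may take $r=0$. In (c) we may take $r=1$, and $Q_1,\dots,Q_{d-1}$ do not depend on $\omega$. Formulas (8) and (9) hold in all three cases.*

*Proof.* Condition (C1) holds because the residual $e=y-\mathbf x^T\theta$ has a density, and $M$ can be taken to have all moments. For any multi-index $\alpha$ and $j\ge0$,

$$E[\mathbf x^\alpha\rho'(e)^j]=E\Big[\mathbf x^\alpha\int\rho'(e)^j\,p(e+\mathbf x^T\theta|\mathbf x)\,de\Big] \tag{10}$$

is smooth in $\theta$. Also $\nabla L=\nabla^2l_0+\lambda E[\mathbf x\mathbf x^T\int p(e+\mathbf x^T\theta|\mathbf x)\,d\rho'(e)]$ is positive definite. This proves (C2).

*Condition (C3) in (a) and (b).* The score is a translate of $-\lambda\rho'(e)\mathbf x$. In (a), restrict $e$ to a short interval around a continuity point of $\rho'$ at which $\rho'\ne0$. The images under multiplication by $\rho'(e)$ of the ball on which $\mathbf x$ is spread then contain a common cube. In (b), the map $(e,\mathbf x')\mapsto\rho'(e)(1,\mathbf x')$ has Jacobian $\rho''(e)\rho'(e)^{d-1}$, which is nonzero on a suitable interval. In both cases (C3) follows with $n_0=1$ and $B$ a small multiple of the identity.

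*Condition (C4) in (a) and (b).* Replace $\rho$ by a mollification $\rho_\epsilon$. By (4), the density in (C4) becomes

$$E\Big[S_q^\epsilon(\theta)^\alpha\det\Big(q\nabla^2l_0+\lambda\sum_{i\le q}\rho_\epsilon''(e_i)\mathbf x_i\mathbf x_i^T\Big)\Big].$$

The determinant is affine in each $\rho''_\epsilon(e_i)$. By independence, the expectation is a fixed polynomial in derivatives of $l_0$, in terms of the form (10) with $\rho_\epsilon$ in place of $\rho$, and in terms

$$E[\mathbf x^{\alpha'}\rho_\epsilon'(e)^j\rho_\epsilon''(e)]=-\frac1{j+1}E\Big[\mathbf x^{\alpha'}\int\rho_\epsilon'(e)^{j+1}\,\partial_yp(e+\mathbf x^T\theta|\mathbf x)\,de\Big].$$

Each term converges uniformly on $\bar\Theta$ to a smooth function. By (6), the limit of the expectation is $\gamma_{q,\alpha}$.

*Condition (C3) in (c).* With $g_0=\nabla l_0$, the score is $g_0+\lambda\mathbf x(1\{e<0\}-\tau)$. It lies in a fixed coset of $\mathbb G=\lambda\mathbb Z\times\mathbb R^{d-1}$. Consider the event that all $n_0$ residuals are positive, and the event that only the first is negative. Both have probability bounded below given the features, and they give first coordinates of $S_{n_0}$ that differ by $\lambda$. On each event, the law of the other coordinates dominates a multiple of Lebesgue measure on a ball of radius proportional to $n_0$. The two centers stay a bounded distance apart. For large $n_0$ the balls share a cube of side $\lambda$, which proves (C3) with $B=\lambda I$.

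*Condition (C4) in (c).* If $T_q(w)\in\Theta$, then $w=qg_0+\lambda\sum_{i\le q}u_i\mathbf x_i$ with $u_i\in[-\tau,1-\tau]$. Each $\mathbf x_i$ has first coordinate one, so these $w$ form a null subset of any coset unless $q=d$ and the matrix $X$ with rows $\mathbf x_i^T$ is invertible. In particular, $\gamma_{q,\alpha}=0$ for $q<d$.

In the remaining case, the coset prescribes $\sum_i u_i$ modulo one. Since $d\ge2$, the set where some $u_i$ equals $-\tau$ or $1-\tau$ is null. Off that set, $T_d(w)\in\Theta$ exactly when all $u_i\in(-\tau,1-\tau)$ and the exact fit to the $d$ points lies in $\Theta$. Then $T_d(w)$ is that exact fit, whose density given $X$ is $|\det X|\prod_ip(\mathbf x_i^T\theta|\mathbf x_i)$. Changing variables from $w$ to $(u_1,\dots,u_d)$ gives

$$\gamma_{d,\alpha}(\theta;\omega)=\lambda^dE\Big[(\det X)^2\Big(d\,g_0+\lambda\sum_{i=1}^dU_i\mathbf x_i\Big)^\alpha\prod_{i=1}^dp(\mathbf x_i^T\theta|\mathbf x_i)\Big].$$

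Here the $U_i$ are independent of $X$ and uniform on $(-\tau,1-\tau)$, subject to their sum taking the prescribed value modulo one. This proves (C4).

Any $d-1$ of the $U_i$ are independent and uniform, whatever the coset. Hence $\gamma_{d,\alpha}$ does not depend on $\omega$ when $|\alpha|<d$. The remaining claims follow from Theorem 3.1. $\square$

**Remark 1:** Case (b) includes the Huber loss, the expectile loss and $|e|^p$ for every $p>1$. If $l_0$ is the sum of the same loss over the observed data, the requirement on $l_0$ holds when no observed residual at $\theta_0$ is a singular point of $\rho$. The same is true in case (c).

**Remark 2:** For smooth losses, $\Gamma_{ijk}=E[(\partial_i\partial_jm)(\partial_km)]$. This expression for the Christoffel symbols of $W$ is familiar for smooth random fields (Adler and Taylor, 2007). In case (c) the pointwise second derivative vanishes almost surely, whereas

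$$\Gamma_{ijk}=\lambda E\big[p(\mathbf x^T\theta_0|\mathbf x)\,x_ix_j\{g_{0,k}+\lambda(\tfrac12-\tau)x_k\}\big].$$

The score is in effect evaluated at the midpoint of its jump.

**Remark 3:** Our hypotheses and those of Hooker and Rosset are not nested. We remove differentiability of the loss, but add local convexity of $m$ and conditions on the prior. Some condition like (C3) is unavoidable in (7). For a location parameter with squared loss and a discrete response, $\theta_N$ is discrete, so its total variation distance from any normal law is one.

## 4. Conclusion

For locally convex criteria, the Monte Carlo error of DAR has an expansion to any order even when the loss has kinks. The required smoothness can come from the prior, which the user chooses. The expansion gives the accuracy of the sandwich variance and the form of the Monte Carlo bias.

Several questions remain open. We have not tracked the dependence of the constants on $d$, and we have excluded a kink of $l_0$ at $\theta_0$. Criteria that are neither smooth nor convex would need a substitute for the positivity of $\Lambda_N$.

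## Appendix A: Proof of Theorem 3.1

We bound the law of $\theta_N$ from below by an explicit measure and then show that this measure has mass close to one. Two standard estimates are used; they are proved as Lemmas A.1 and A.2 below.

We may assume that $N$ is large. Positive constants $C,c'$ do not depend on $N$, $\theta$ or $\omega$. Put

$$n=N-d,\quad \delta=N^{-1/2},\quad R=\delta\log N,\quad \sigma=\delta^{d+s+1},\quad \eta_N=\delta^{s+1}(\log N)^d .$$

With $\Sigma(\theta)=\operatorname{var}\psi(\theta,z)$, the usual Edgeworth density for $S_n(\theta)$ is

$$e_n(\theta,w)=n^{-d/2}\,\mathcal E\Big(\theta,\frac{w-nL(\theta)}{\sqrt n},\frac1{\sqrt n}\Big),\qquad \mathcal E(\theta,x,\delta)=\varphi_{\Sigma(\theta)}(x)\sum_{j=0}^s\delta^jP_j(\theta,x).$$

Here $P_0=1$, and $P_j$ is a polynomial in $x$ with the parity of $j$. Its coefficients are polynomials in $\Sigma(\theta)^{-1}$ and the cumulants of $\psi(\theta,z)$ up to order $j+2$. Condition (C3) gives $\Sigma(\theta)\succeq c'I$, so all derivatives of $\mathcal E$ in $x$ are bounded.

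**Restricting to a coset.** Let $k_\epsilon$ be the density of $\epsilon v$, and let $K_\epsilon(w)=\int_{\mathbb G}k_\epsilon(w+w')\,dw'$. This function is invariant under $\mathbb G$, and

$$\int_{\mathbb R^d}\phi(w)K_\epsilon(w-\omega)\,dw=E\int_{\omega+\mathbb G}\phi(w+\epsilon v)\,dw. \tag{11}$$

Define $\nu_q^\omega$ in the same way as $\nu_{q,d}$, but with the integral in (2) taken over $\omega+qa+\mathbb G$. Put $\Lambda_N^0=\sum_{q=1}^dc_q(N)\nu_q^{\omega_N}$. We claim that, for fixed $N$ and $\epsilon\downarrow0$,

$$\int g(\theta,w)K_\epsilon(w+na)\,\Lambda_N(d\theta,dw)\to\Lambda_N^0(g) \tag{12}$$

whenever $g$ is bounded, continuous and vanishes for $\theta$ outside a compact subset of $\Theta$.

To see this, consider the term $\nu_{q,d}$. By (C3), the factor $K_\epsilon$ in its integrand equals $K_\epsilon(w+(N-q)a)$. By (11) and (T1), the integral becomes one over $\omega_N+qa+\mathbb G$, with $w+\epsilon v$ in place of $w$. Now $T_q(w+\epsilon v)\to T_q(w)$ by (T2). For $i>q$, the function $\psi_i$ is almost surely continuous at $T_q(w)$, by independence and (R). Dominated convergence, using (T3), proves (12). In particular $\Lambda_N^0\ge0$.

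Independence and the binomial theorem give, for $|\alpha|\le s+2$,

$$\int_w w^\alpha\,\nu_q^\omega(d\theta,dw)=\sum_{\alpha'\le\alpha}\binom{\alpha}{\alpha'}\gamma_{q,\alpha'}(\theta;\omega+qa)\,E\big[S_{d-q}(\theta)^{\alpha-\alpha'}\big]\,d\theta .$$

Consequently

$$\int_w w^\alpha\,\Lambda_N^0(d\theta,dw)=N^dJ_\alpha(\theta,\delta^2;\omega_N)\,d\theta, \tag{13}$$

where $J_\alpha$ is a polynomial in $\delta^2$ whose coefficients have $s+1$ continuous derivatives in $\theta$, bounded uniformly in $\omega$. One of $s+1$ and $s+2$ is even, so (13) also gives

$$\int_{|\theta-\theta_0|\le2R}\sigma(1+|w|)^{s+1}\,\Lambda_N^0(d\theta,dw)\le C\sigma N^dR^d=C\eta_N. \tag{14}$$

**Two inequalities.** Let $h$ be continuous, with $0\le h\le1$ and support in $\{|\theta-\theta_0|\le2R\}$. If a tilt $\zeta$ is independent of the data and has a bounded density $k$, then (3) reads

$$Eh(T_N(\zeta))=\int h(\theta)\,Ek(w+S_n(\theta))\,\Lambda_N(d\theta,dw). \tag{15}$$

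Take $\epsilon\le\sigma$. We use the two tilts $\zeta=\epsilon v$ and $\zeta=\epsilon v+\sigma v'$, where $v'$ is independent and uniform on $B(\{0\}^r\times[0,1]^{d-r})$. In both cases $|\zeta|\le C\sigma$ and $\int_{\mathbb G}k(w+w')\,dw'=K_\epsilon(w)$. Since $e_n$ is uniformly Lipschitz in $w$, Lemma A.1 gives

$$Ek(w+S_n(\theta))=K_\epsilon(w+na)\{e_n(\theta,-w)+O(\sigma)\}+\int k(w+w')\,\pi_{n,\theta}(dw'), \tag{16}$$

where $\pi_{n,\theta}$ is a nonnegative measure on $na+\mathbb G$ of mass at most $Ce^{-c'n}$.

For the first tilt, discard the last term of (16). This lowers (15) because $\Lambda_N\ge0$. Letting $\epsilon\downarrow0$ and using (T2), (12) and (14), we obtain

$$Eh(\theta_N)\ge\mathcal I(h)-C\eta_N,\qquad \mathcal I(h)=\int h(\theta)\,e_n(\theta,-w)\,\Lambda_N^0(d\theta,dw). \tag{17}$$

For the second tilt, $k\le C\sigma^{-d}K_\epsilon$. The last term of (16) is then at most $C\sigma^{-d}e^{-c'n}K_\epsilon(w+na)$, and can be absorbed in the $O(\sigma)$ term. Take for $h$ a cutoff $h_0$ that equals one on $\{|\theta-\theta_0|\le R\}$. By Lemma A.2, the left side of (15) is at least $1-C\eta_N$. Letting $\epsilon\downarrow0$ gives

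$$\mathcal I(h_0)\ge1-C\eta_N. \tag{18}$$

**Expanding $\mathcal I$.** The Taylor expansion of $e_n(\theta,-w)$ in $w$ to degree $s$ has remainder at most $C\sigma|w|^{s+1}$. Put $\theta=\theta_0+\delta t$ and $\beta=(1-d\delta^2)^{1/2}$, so that $\sqrt n=\beta/\delta$. By (13) and (14),

$$\mathcal I(h)=\int h(\theta_0+\delta t)\,f(t,\delta;\omega_N)\,dt+O(\eta_N),$$

where

$$f(t,\delta;\omega)=\beta^{-d}\sum_{|\alpha|\le s}\frac{(-\delta/\beta)^{|\alpha|}}{\alpha!}\,(\partial_x^\alpha\mathcal E)\Big(\theta_0+\delta t,\,-\frac{\beta L(\theta_0+\delta t)}{\delta},\,\frac\delta\beta\Big)\,J_\alpha(\theta_0+\delta t,\delta^2;\omega). \tag{19}$$

Now treat $\delta$ as a free variable, with $t$ and $\omega$ fixed. The function

$$\frac{L(\theta_0+\delta t)}{\delta}=\int_0^1\nabla L(\theta_0+\xi\delta t)\,t\,d\xi$$

has $s+1$ derivatives in $\delta$, each bounded by a polynomial in $|t|$. Its norm is at least $c'|t|$ when $|\delta t|$ is small. The Gaussian factor in $\mathcal E$ therefore makes the $(s+1)$th derivative of (19) in $\delta$ of order $e^{-c'|t|^2}$. Since $\varphi_V(t)=\det H\,\varphi_\Sigma(Ht)$, Taylor's theorem gives, for $|t|\le2\log N$,

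$$f(t,\delta;\omega)=\varphi_V(t)\sum_{j=0}^s\delta^j\tilde Q_j(t;\omega)+O\big(\delta^{s+1}e^{-c'|t|^2}\big).$$

The $\tilde Q_j$ are polynomials with bounded degrees and coefficients, and $\tilde Q_0=J_0(\theta_0,0;\omega)/\det H$ is constant in $t$. Only the $J_\alpha$ with $|\alpha|\le j$ enter $\tilde Q_j$. Finally, $f(-t,-\delta;\omega)=f(t,\delta;\omega)$, so $\tilde Q_j$ has the parity of $j$.

**Total variation.** Define a signed measure by

$$\Pi(h)=\int h(\theta_0+\delta t)\,\varphi_V(t)\sum_{j=0}^s\delta^j\tilde Q_j(t;\omega_N)\,dt .$$

Its variation outside $\{|\theta-\theta_0|\le R\}$ is $O(\eta_N)$. Now let $h:\mathbb R^d\to[0,1]$ be any continuous function. Applying (17) to $hh_0$ gives $Eh(\theta_N)\ge\Pi(h)-C\eta_N$, while (18) gives $\Pi(1)\ge1-C\eta_N$. Applying the first bound to $1-h$ as well, we conclude that

$$|Eh(\theta_N)-\Pi(h)|\le C\eta_N .$$

By regularity of finite measures, the same bound holds for indicators of Borel sets.

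To normalize the expansion, let $I_j(\omega)=\int\tilde Q_j\varphi_V$. This is zero for odd $j$. Taking $h=1$ shows that $\sum_j\delta^jI_j(\omega_N)=1+O(\eta_N)$, so $I_0(\omega_N)\ge1/2$ for large $N$. When $I_0(\omega)\ge1/2$, define the $Q_j$ by division of power series:

$$\frac{\sum_{j=0}^s\delta^j\tilde Q_j}{\sum_{j=0}^s\delta^jI_j}=1+\sum_{j=1}^s\delta^jQ_j+O(\delta^{s+1}).$$

For other $\omega$, put $Q_j=0$. This normalization changes $\Pi$ by $O(\eta_N)$ in total variation. It proves (7), together with the statements on parity, integrals and dependence on $\omega$.

**The first polynomial.** Suppose the $\gamma_{q,\alpha}$ with $|\alpha|\le1$ do not depend on $\omega$. Averaging the coset measures over $\omega$ gives Lebesgue measure. Hence, for $|\alpha|\le1$, we may compute $J_\alpha$ from $\Lambda_N$ in place of $\Lambda_N^0$. Write $J_{(k)}$ for the case $w^\alpha=w_k$. We claim that

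$$J_0(\theta,0)=\det\nabla L(\theta),\qquad J_{(k)}(\theta,0)=\big(\operatorname{adj}\nabla L(\theta)\big)_{ij}\,\Gamma_{ijk}(\theta). \tag{20}$$

Consider first the mollified criterion from the proof of Proposition 2.1. By (5), the coefficient of $N^d$ in $\Lambda_N$ is $\Delta_{d,d}/d!$. The form $D_{\{1,\dots,d\}}/d!$ is symmetric and multilinear in $A_1,\dots,A_d$, and equals $\det A$ when all its arguments equal $A$. Independence therefore gives (20), with $E[(\partial_i\partial_jm)(\partial_km)]$ in place of $\Gamma_{ijk}$. Differentiating $W_{jk}=E[(\partial_jm)(\partial_km)]$ shows that these two quantities agree.

Now remove the mollification. We have $L^\epsilon\to L$ locally in $C^2$, and $W^\epsilon\to W$ boundedly and pointwise by (R). Integrate (20) against a smooth function with compact support in $\Theta$. The left sides converge by (6). The right sides converge after one integration by parts, which removes the derivative from $W^\epsilon$. This proves (20) in general.

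It follows that $\tilde Q_0=1$ and $Q_1=\tilde Q_1$. Differentiating (19) at $\delta=0$ and dividing by $\varphi_V(t)$ gives four contributions:

- the Gaussian factor gives $-\tfrac12L_{ijk}t_it_ju_k+\tfrac12t_i\,\partial_iW_{jk}\,(u_ju_k-\Sigma^{jk})$;
- the factor $J_0$ gives $H^{ij}L_{ijk}t_k$;
- the terms with $|\alpha|=1$ give $-H^{ij}\Gamma_{ijk}u_k$;
- the polynomial $P_1(\theta_0,-Ht)$ gives $-\tfrac16\kappa_{ijk}(u_iu_ju_k-3u_i\Sigma^{jk})$.

Since $\partial_iW_{jk}=\Gamma_{ijk}+\Gamma_{ikj}$, their sum is (8). $\square$

The first lemma is a local limit theorem. Its proof uses the classical splitting argument that goes back to Prokhorov (1952).

**Lemma A.1.** *For $\theta\in\Theta$ and large $n$, the law of $S_n(\theta)$ on $na+\mathbb G$ can be written as $f_{n,\theta}(w)\,dw+\pi_{n,\theta}(dw)$. Here $\pi_{n,\theta}\ge0$ has mass at most $Ce^{-c'n}$, and*

$$\sup_{w\in na+\mathbb G}|f_{n,\theta}(w)-e_n(\theta,w)|\le Cn^{-(d+s+1)/2}.$$

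*Proof.* A linear change of variables reduces to $B=I$. By (C3), the law of $S_{n_0}(\theta)$ is $cU+(1-c)U'$, where $U$ is the uniform distribution named there and $U'$ is a probability measure. Split $S_n$ into $k=\lfloor n/n_0\rfloor$ such blocks and a remainder. Let $\pi_{n,\theta}$ be the part of the mixture in which at most one block is drawn from $U$. Its mass is at most $(k+1)(1-c)^{k-1}$.

The Fourier transform of the rest is bounded in modulus by

$$\binom k2|\hat U(\xi)|^2\big(1-c+c|\hat U(\xi)|\big)^{k-2}.$$

On $[-\pi,\pi]^r\times\mathbb R^{d-r}$, the function $|\hat U|^2$ is integrable, and it is bounded away from one outside any neighborhood of zero. Let $\chi_\theta$ be the characteristic function of $\psi(\theta,z)$. Fourier inversion on $\mathbb G$ gives, for any small fixed $c_0$,

$$f_{n,\theta}(w)=(2\pi)^{-d}\int_{|\xi|\le c_0}e^{-i\xi^Tw}\chi_\theta(\xi)^n\,d\xi+O(e^{-c'n}).$$

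The standard cumulant expansion (Bhattacharya and Ranga Rao, 1976, Section 9) states that, for small enough $c_0$ and $|\xi|\le c_0\sqrt n$,

$$\Big|e^{-i\sqrt n\,\xi^TL(\theta)}\chi_\theta(\xi/\sqrt n)^n-\int e^{i\xi^Tx}\mathcal E(\theta,x,n^{-1/2})\,dx\Big|\le Cn^{-(s+1)/2}e^{-c'|\xi|^2}.$$

The constants depend only on $d$, $s$, $EM^{s+3}$ and the lower bound for $\Sigma(\theta)$. Integrating this bound proves the lemma, since the transform of $\mathcal E$ has exponentially small integral over $|\xi|>c_0\sqrt n$. $\square$

**Lemma A.2.** *With probability at least $1-CN^{-(s+1)/2}$, for every $|w|\le1$ all minimizers of $F_N(\theta)-w^T\theta$ over $\bar\Theta$ satisfy $|\theta-\theta_0|<R$.*

*Proof.* The function $G_N(t)=\{F_N(\theta_0+Rt)-F_N(\theta_0)\}/(NR^2)$ is convex on $|t|<2$, and $EG_N(t)\to t^THt/2$. Let $\lambda_*>0$ be the least eigenvalue of $H$.

There are a finite set $\mathcal T$ and $c_1>0$ with the following property: any convex function on $|t|<2$ that is within $2c_1$ of $t^THt/2$ on $\mathcal T$ is within $\lambda_*/4$ of it on $|t|\le1$. Otherwise, taking increasing finite sets with dense union and $c_1\downarrow0$ would contradict (R).

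For independent, identically distributed, centered $\xi_i$ and $j>2$, the Fuk–Nagaev inequality (Nagaev, 1979) states that

$$P\Big(\Big|\sum_{i\le N}\xi_i\Big|>x\Big)\le\frac{CN\,E|\xi_1|^j}{x^j}+2\exp\Big(-\frac{c'x^2}{N\,E\xi_1^2}\Big).$$

For each $t\in\mathcal T$, apply it to the centered versions of $\{m(\theta_0+Rt,z_i)-m(\theta_0,z_i)\}/R$. Before centering, these variables are bounded by $2M(z_i)$. With $j=s+3$ and $x=c_1\sqrt N\log N$, we get

$$P\big(|G_N(t)-EG_N(t)|>c_1\big)\le CN^{-(s+1)/2}.$$

Outside these finitely many events, $G_N\ge\lambda_*/4$ on the unit sphere, while $G_N(0)=0$. The tilt changes $G_N$ on the sphere by at most $1/(NR)$, which tends to zero. Convexity then places all minimizers inside the sphere. $\square$
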